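# Approximation-Free Ensembles Select the Flattest Solution: What Finitely Many Weighted Particles Sample under a Diffusion Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted-particle samplers for inverse problems with diffusion priors are called approximation-free because infinitely many particles recover the posterior. We determine what $N$ particles return when the measurement noise $\kappa$ is small. If $\log N\sim\theta/\kappa^2$, they sample the posterior conditioned on the whole denoising trajectory staying in an explicit region of small data misfit. If $N\to\infty$ at any slower rate, the resampled ensemble of Chen et al. (2025) disregards the prior. Among finitely many solutions of a nonlinear problem, it returns one at which the forward map is flattest, as measured by a Dirichlet eigenvalue. This holds for every Lipschitz score, however small the posterior mass of that solution. On a continuum of solutions, the ensemble selects a component containing a flattest point, and it selects such a point itself once $\kappa\log N\to\infty$. Consequently, $\exp(\Theta(\kappa^{-2}))$ particles can be necessary in one dimension, with a Gaussian prior and an exact score. We also prove that a noise-adapted schedule reduces this number to $O(\log^2(1/\kappa))$.

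## 1 Introduction

A Bayesian inverse problem asks for samples of an unknown $x$ given a noisy measurement of $\mathcal A(x)$. When several values of $x$ explain the data, the prior is supposed to decide between them. Diffusion models are now a standard choice of prior, and two groups of samplers built on them are relevant here.

1. **Guidance methods** add a likelihood gradient to the generative process (Chung et al., 2023; Song et al., 2023). They are biased even with an exact score.
2. **Ensemble methods** correct this bias with importance weights and resampling (Wu et al., 2023; Singhal et al., 2025; Skreta et al., 2025). The Approximation-Free Diffusion Posterior Sampler (AFDPS) of Chen et al. (2025) is especially direct. It tracks the product of the evolving prior and the likelihood, and it accepts nonlinear forward maps.

Guarantees for the second group show that the error vanishes as $N\to\infty$ for a fixed problem (Chen et al., 2025; Strasman et al., 2026). Other bounds give a small error when the intermediate targets cover the true posterior trajectories (Golowich et al., 2026; Zhu and Lu, 2026). Accurate measurements destroy this coverage. The intermediate targets of AFDPS lie within distance $O(\kappa)$ of the solution set, while posterior trajectories travel a distance of order one from it.

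We identify the output in this regime. It has a definite limit, and that limit is governed by the Jacobian of the forward map.

**Our Contributions.**

- We derive the **limiting output law** for $\log N\sim\theta/\kappa^2$, for general intermediate likelihoods and every guidance strength (Theorem 4.1).
- We prove that **sub-exponential ensembles select the flattest solution, whatever the prior** (Theorem 4.2). This is our main result. A related conclusion holds without resampling (Proposition 4.3).
- We show that a different schedule gives an **exponential-to-polylogarithmic reduction** in the number of particles (Theorem 4.4).

Related work is discussed in Appendix A, and all proofs are in Appendices B and C.

## 2 Preliminaries

### 2.1 Inverse Problems with Small Noise

Consider a fixed observation $y$ of $\mathcal A(x)$, where $x\in\mathbb R^n$, under Gaussian noise of standard deviation $\kappa$. For a prior $p$, the posterior is
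$$\pi^\kappa(dx)\propto e^{-U(x)/\kappa^2}p(dx),\qquad U(x)=\tfrac12|\mathcal A(x)-y|^2 .$$
We call $\mathcal M=\{U=0\}$ the solution set and write $d(x)$ for the distance to it.

### 2.2 Diffusion Priors

We use a variance-exploding model and measure time by the noise variance removed. The generative process is then
$$dX_t=\phi_t(X_t)\,dt+dB_t,\qquad X_0\sim p_{\rm init},\qquad 0\le t\le T, \tag{2.1}$$
where $\phi$ is the score network. Let $P$ be its path law. We take the prior $p$ to be the law of $X_T$, so training error plays no role below. The posterior on trajectories is
$$\nu^\kappa\propto e^{-U(X_T)/\kappa^2}P .$$

The model is *exact* if $p$ has a positive continuous density, $p_{\rm init}=p*\mathcal N(0,TI)$, and $\phi_t=\nabla\log\big(p*\mathcal N(0,(T-t)I)\big)$. In that case $(X_{T-t})_t$ is a Brownian motion started from $p$ (Anderson, 1982).

## 3 Methodology

### 3.1 Algorithm Outline

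Let $U_t(x)\ge0$ be smooth in $(t,x)$, with $U_T=U$, and set $\mu_t=U_t/\kappa^2$. For a guidance strength $\zeta\ge0$, particles follow
$$dX_t=\big(\phi_t-\zeta\nabla\mu_t\big)(X_t)\,dt+dB_t, \tag{3.1}$$
which we assume does not explode. Fix times $0=t_0<\dots<t_K=T$ and abbreviate $\mu_k=\mu_{t_k}(X_{t_k})$. Let $D_k$ be the density of (2.1) with respect to (3.1) on $[t_{k-1},t_k]$, given the starting point.

**Stage I: Initialization.** Let $\hat q_0=p_{\rm init}e^{-\mu_0}/\hat Z_0$, where $\hat Z_0$ normalizes. We grant the algorithm exact samples from this law.

**Stage II: Weighted evolution.** For $k=1,\dots,K$, draw $N$ trajectories independently from $\hat q_{k-1}$. Extend them independently to time $t_k$ by (3.1), obtaining $X^1,\dots,X^N$. Set
$$G_k=D_ke^{\mu_{k-1}-\mu_k},\qquad \hat q_k=\frac{\sum_iG_k(X^i)\,\delta_{X^i}}{\sum_iG_k(X^i)},\qquad \hat Z_k=\frac{\hat Z_{k-1}}N\sum_iG_k(X^i). \tag{3.2}$$
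The *output* is a trajectory drawn from $\hat q_K$, and its endpoint is the returned sample.

For $\zeta=1$, formula (3.3) below gives
$$\log G_k=\int_{t_{k-1}}^{t_k}\Big(\tfrac12|\nabla\mu_t|^2-\tfrac12\Delta\mu_t-\phi_t\cdot\nabla\mu_t-\partial_t\mu_t\Big)(X_t)\,dt .$$
With $U_t=\alpha_tU$, this is the continuous-time AFDPS-SDE with schedule $\alpha$, resampled at the times $t_k$. Taking $U_t$ to be $U$ composed with a denoiser gives continuous-time versions of twisted sampling ($\zeta=1$; Wu et al., 2023) and Feynman–Kac steering ($\zeta=0$; Singhal et al., 2025).

### 3.2 A Cutoff for Weighted Particles

We view the ensemble as an estimator of the *prior* path law. Define
$$R_k=D_ke^{\mu_{k-1}},\qquad \Pi_kf=\hat Z_k\,\hat q_k(e^{\mu_k}f).$$
For $k\ge1$, this means $\Pi_kf=\frac{\hat Z_{k-1}}N\sum_iR_k(X^i)f(X^i)$. Write $P_k$ for conditional expectation under $P$ given the path up to $t_k$. Write $\mathcal F_k$ for the history of the algorithm through step $k$, with $\mathcal F_0$ trivial.

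**Lemma 3.1.** *We have*
$$\begin{aligned}\kappa^2\log R_k={}&(1-\zeta)U_{t_{k-1}}(X_{t_{k-1}})+\zeta U_{t_k}(X_{t_k})+\frac{\zeta^2}{2\kappa^2}\int_{t_{k-1}}^{t_k}|\nabla U_t|^2dt\\&-\zeta\int_{t_{k-1}}^{t_k}\big(\partial_tU_t+\phi_t\cdot\nabla U_t+\tfrac12\Delta U_t\big)dt .\end{aligned}\tag{3.3}$$
*For bounded $f\ge0$ depending on the path up to $t_k$,*
$$\mathbb E[\Pi_kf\mid\mathcal F_{k-1}]=\Pi_{k-1}P_{k-1}f,\qquad \operatorname{Var}(\Pi_kf\mid\mathcal F_{k-1})\le\frac{\hat Z_{k-1}}N\,\Pi_{k-1}P_{k-1}[R_kf^2]. \tag{3.4}$$
*In particular, $\mathbb E\,\Pi_kf=Pf$.*

One particle represents prior mass $\hat Z_{k-1}R_k/N$. The next lemma says that trajectories with large $R_k$ are never seen, while those with small $R_k$ are represented accurately.

**Lemma 3.2 (Cutoff).** *Let $a,z,a_j,z_j$ be positive constants.*

*(a) Let $O$ be an event determined by the path up to $t_{k-1}$. The probability that $\hat Z_{k-1}\ge z$ and some particle of step $k$ lies in $O\cap\{R_k>a\}$ is at most $NP(O)/(az)$.*

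*(b) Let $f\ge0$ be bounded, depend on the path up to $t_l$, and vanish unless $R_j\le a_j$ for all $k<j\le l$. Then*
$$\mathbb E\big[(\Pi_lf-\Pi_kP_kf)^2;\ \hat Z_j\le z_j\text{ for }k\le j<l\big]\le\frac{Pf}N\sum_{j=k+1}^lz_{j-1}a_j\|P_jf\|_\infty .$$

## 4 Theoretical Analysis

The dimension, the prior and the forward map are fixed, and $\kappa\to0$.

**Assumption 4.1 (Prior).** The score $\phi$ is continuous, and Lipschitz in $x$ uniformly in $t$. The density $p_{\rm init}$ is positive, continuous and bounded.

**Assumption 4.2 (Forward model).** The function $U$ is smooth. The set $\mathcal M$ is a nonempty compact submanifold without boundary, of codimension $m\ge1$, and $\nabla^2U$ has rank $m$ on it. Outside each neighborhood of $\mathcal M$, the function $U$ is bounded away from zero.

Assumption 4.2 holds whenever $\mathcal A$ is smooth and proper and $y$ is a regular value in its range. The case $m=n$ is that of finitely many solutions.

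The guided dynamics relax, and the weights change by constant factors, on the time scale $\kappa^2$. In Theorems 4.1 and 4.2 we resample on this scale: we fix any $\delta>0$ and take $K=\lceil T/(\delta\kappa^2)\rceil$ and $t_k=kT/K$. Put
$$\Psi_t=U_t+\tfrac12\zeta^2\delta\,|\nabla U_t|^2,\qquad \Phi(X)=\max_{t\le T}\Psi_t(X_t).$$

> **Theorem 4.1 (Output of exponentially large ensembles).** Let Assumption 4.1 hold, and let $U_t(x_t)=0$ along some continuous curve $(x_t)_{t\le T}$. Suppose that $\nu^\kappa$ converges weakly to $\nu$, and that $\kappa^2\log N\to\theta\in(0,\infty)$, where $\nu(\Phi<\theta)>0$ and $\nu(\Phi=\theta)=0$. Then
> $$\sup_{0\le f\le1}\mathbb E\,\big|\hat q_K(f)-\nu^\kappa(f\mid\Phi<\theta)\big|\longrightarrow0 .$$

Consider an exact model satisfying Assumption 4.2, with $U_t=\alpha_tU$. By Laplace's method (Hwang, 1980), $\pi^\kappa$ converges weakly to the law $\pi^0$ on $\mathcal M$ with density proportional to $p\,(\det{}_+\nabla^2U)^{-1/2}$. Here $\det_+$ is the product of the nonzero eigenvalues. Hence $\nu$ is the law of $(x+B_{T-t})_t$ with $x\sim\pi^0$, and the hypotheses hold for all but countably many $\theta$. The returned sample converges to
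$$\pi_\theta(dx)\ \propto\ \pi^0(dx)\,\Pr\big(\Psi_t(x+B_{T-t})<\theta\text{ for all }t\le T\big).$$

For smaller ensembles this survival probability is very small, and its decay rate decides the output. For $x\in\mathcal M$, let $H=\nabla^2U(x)$ and $\psi_x(v)=\frac12v^\top(H+\zeta^2\delta H^2)v$. Define
$$\lambda(x)=\text{the principal Dirichlet eigenvalue of }-\tfrac12\Delta\text{ on }\{v\in\operatorname{range}H:\ \psi_x(v)<1\}.$$
The function $\lambda$ is continuous and does not involve the prior. For one scalar measurement,
$$\lambda=\frac{\pi^2}{16}\big(|\nabla\mathcal A|^2+\zeta^2\delta|\nabla\mathcal A|^4\big).$$
Let $\lambda_*=\min\lambda$. We call the minimizers the *flattest solutions*, and we write $d_*(x)$ for the distance to them.

> **Theorem 4.2 (Selection of the flattest solution).** Let Assumptions 4.1 and 4.2 hold, with $U_t\equiv U$ and $\zeta>0$. Suppose that $N\to\infty$ and $\kappa^2\log N\to0$. Then the output $X$ has the following limits in probability.
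>
> (i) $\max_td(X_t)\to0$ and $\min_td_*(X_t)\to0$. Hence $X_T$ approaches a connected component of $\mathcal M$ that contains a flattest solution. If $\mathcal M$ is finite, then $d_*(X_T)\to0$.
>
> (ii) If also $\kappa\log N\to\infty$, then $d_*(X_T)\to0$ for every $\mathcal M$.

Part (i) allows $N$ to grow arbitrarily slowly. It also holds for every fixed smooth schedule $\alpha>0$ when $\kappa\log N\to0$, which includes polynomial $N$. In that case $H=\alpha_0\nabla^2U$; see Remark C.5.

The mechanism is as follows. The ensemble represents only trajectories in a tube of width about $\kappa\sqrt{\log N}$ around $\mathcal M$. Prior mass leaks out of this tube at rate $\lambda(x)/(\kappa^2\log N)$. This rate diverges, so differences in $\lambda$ overwhelm the bounded preferences of the prior.

The main experiments of Chen et al. (2025) skip resampling and return the particle of largest weight. That rule also measures flatness.

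> **Proposition 4.3 (No resampling).** Let Assumptions 4.1 and 4.2 hold, with $U_t\equiv U$, $\zeta>0$ and $K=1$. If $\kappa^2\log N\to0$, with bounded $N$ allowed, then
> $$\max_{i\le N}\Big|\kappa^2\log G_1(X^i)+\frac\zeta4\int_0^T\|\nabla\mathcal A(X^i_t)\|_F^2\,dt\Big|\to0\quad\text{in probability}.$$
> If $\mathcal M$ is finite and $N\to\infty$, the particle of largest weight approaches a minimizer of $\|\nabla\mathcal A\|_F$ on $\mathcal M$.

The failure can be removed by letting the tube be as wide as the remaining diffusion noise. Set $w_t=\kappa^2+T-t$ and
$$\mu_t=\frac U{\Gamma w_t}\quad(t<T),\qquad \mu_T=\frac U{\kappa^2}. \tag{4.1}$$
This is the schedule $\alpha_t=\kappa^2/(\Gamma w_t)$ followed by one final reweighting, which (3.2) includes. Take $K=\lceil\log_2(1+T/\kappa^2)\rceil$, and choose the $t_k$ so that the $w_{t_k}$ form a geometric sequence.

> **Theorem 4.4 (A noise-adapted schedule).** Let Assumptions 4.1 and 4.2 hold. Suppose that $\nabla^2U$ is bounded and $U\ge cd^2$. For every $\zeta\ge0$ and every sufficiently large $\Gamma$, there is a constant $C$ such that, for all $\kappa\le1$ and all $N$,
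> $$\sup_{0\le f\le1}\mathbb E\,|\hat q_K(f)-\nu^\kappa(f)|\le\frac{C\log(2/\kappa)}{\sqrt N}.$$

## 5 Examples

**Isolated solutions.** Take $n=1$, $y=0$, $\zeta=1$, the exact model of the prior $\mathcal N(1,1/25)$, and
$$\mathcal A(x)=\frac{x^3-x}{2+x^2}.$$
The solutions $-1,0,1$ have $|\mathcal A'|=\frac23,\frac12,\frac23$, so the flattest is $0$. Its limiting posterior mass is at most $\frac43e^{-25/2}<10^{-5}$. Our theorems give constants $N_0,c,C$ for which the following hold at all small $\kappa$.

| Schedule | Number of particles | Total variation error of the returned sample |
|---|---|---|
| $\alpha\equiv1$ | every $N_0\le N\le e^{c/\kappa^2}$ | at least $0.99$ |
| $\alpha\equiv1$ | $N=\lceil e^{C/\kappa^2}\rceil$ | at most $0.01$ |
| (4.1) | $N\ge C\log^2(1/\kappa)$ | at most $0.01$ |

If the first row failed for every $N_0$ and $c$, we would obtain a sequence contradicting Theorem 4.2. The second row is Theorem 4.1 with $\theta$ large, and the third is Theorem 4.4.

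By Lemma C.1, a single unweighted guided trajectory ends near the correct solution $1$ with probability bounded away from zero. In the regime of Theorem 4.2, the weights drive this probability to zero.

**A continuum of solutions.** Take $\mathcal A(x)=x_1^2+2x_2^2$ and $y=1$. The limiting posterior is spread over an ellipse, with no likelihood barrier between solutions. For $\kappa^{-1}\ll\log N\ll\kappa^{-2}$, the returned sample nevertheless concentrates on the two points $(\pm1,0)$.

## 6 Discussion and Conclusion

The many-particle and small-noise limits of an approximation-free ensemble do not commute. Over an exponentially long range of $N$, the output can be stable under increases of $N$ and still be unrelated to the prior. Varying the guidance strength does not remove this effect, but adapting the schedule to the noise does.

Our analysis has several limits. It concerns fixed dimension, exact propagation and deterministic resampling times, so resampling triggered by the effective sample size is not covered. Theorem 4.2 does not resolve ties in $\lambda$, and therefore asserts no failure for linear forward maps. On a connected solution set with polynomial $N$, we prove that the output trajectory passes near a flattest solution. Whether it stays there remains open.

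## A Further Discussion on Related Work and Notations

### A.1 Related Work

**Ensemble guarantees and lower bounds.** Chen et al. (2025) prove mean-field convergence without resampling, for a bounded weight rate. Strasman et al. (2026) combine an $N^{-1/2}$ particle error with model errors. The closest result to Theorem 4.1 is the coverage bound of Golowich et al. (2026), which charges poorly covered trajectories as an additive error. We identify the law that remains once those trajectories are lost. Theorem 4.2 treats the case where they carry almost all the posterior mass. Known exponential obstructions use high dimension, long horizons or cryptographic priors (Bengtsson et al., 2008; Zhu and Lu, 2026; Gupta et al., 2024). Porteous et al. (2026) describe the bias of *unweighted* guidance.

**Cutoffs.** Replacing a finite population by a cutoff is the idea of Brunet and Derrida (1997). Bérard and Gouéré (2010) and Berestycki et al. (2013) developed it rigorously for branching systems. Our truncated moments follow that tradition and the importance-sampling analysis of Chatterjee and Diaconis (2018). The martingale in (3.4) is standard (Del Moral, 2004), and our block estimates follow the small-deviation method of Mogulskii (1974). Journel et al. (2024) study fast selection in Fleming–Viot systems.

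**Flatness and schedules.** "Survival of the flattest" is known in evolutionary dynamics, where it already occurs in infinite populations (Wilke et al., 2001; Pathiraja and Wacker, 2024). Here the infinite ensemble is exact, and the effect is caused by finite $N$. Widening the likelihood by the remaining variance is an established device (Delyon and Hu, 2006; Song et al., 2023), and Zhumekenov et al. (2026) design filters for low noise. What Theorem 4.4 adds is the particle bound for nonlinear forward maps.

### A.2 Notations and Standard Estimates

Constants $c,C$ do not depend on $\kappa$ or $N$. We write $P[f;A]=P(f1_A)$, and "w.h.p." means with probability tending to one. For a constant or a function $g$, set
$$V_g(k,l)=\{R_j\le N^{1+g(t_j)}\text{ for all }k<j\le l\}.$$

We use two known heat kernel estimates.

**(H1)** (Delarue and Menozzi, 2010.) Under Assumption 4.1, the transition density of (2.1) from $x$ to $z$ over a duration $s$ lies between $cs^{-n/2}e^{-C|z-x'|^2/s}$ and $Cs^{-n/2}e^{-c|z-x'|^2/s}$. Here $x'$ is the image of $x$ under the flow of $\phi$.

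**(H2)** (Aronson, 1968.) Take a unit diffusion with drift bounded by one, killed on leaving a ball of radius $2r_0$. For $x,z$ in the concentric ball of radius $r_0$ and $s\le S$, its transition density is at least $cs^{-n/2}e^{-C|z-x|^2/s}$. The constants depend only on $n,r_0,S$.

For $r\le R$, the set $\{d\le r\}$ meets any ball of radius $R$ in volume at most $Cr^mR^{n-m}$. Summing over shells gives, for bounded $w$,
$$\int e^{-cd^2/w}\le Cw^{m/2},\qquad \int s^{-n/2}e^{-c|z-x|^2/s-cd(z)^2/\kappa^2}dz\le C\Big(\frac{\kappa^2}{\kappa^2+s}\Big)^{m/2}. \tag{A.1}$$

## B Supplementary Proofs for Section 3

**Proof of Lemma 3.1.** Under $P$, Girsanov's theorem gives
$$\log D_k=\zeta\int_{t_{k-1}}^{t_k}\nabla\mu_t\cdot dB_t+\frac{\zeta^2}2\int_{t_{k-1}}^{t_k}|\nabla\mu_t|^2dt .$$
Eliminating the stochastic integral by Itô's formula for $U_t(X_t)$ yields (3.3).

Given $\mathcal F_{k-1}$, the $X^i$ are independent and identically distributed, and
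$$\mathbb E[(R_kf)(X^i)\mid\mathcal F_{k-1}]=\hat q_{k-1}(e^{\mu_{k-1}}P_{k-1}f).$$
Applying this to $f$ and to $R_kf^2$ gives (3.4). ∎

**Proof of Lemma 3.2.** (a) On the event in question, $\Pi_k1_O\ge az/N$. Apply Markov's inequality.

(b) The process $M_j=\Pi_jP_jf$ is a nonnegative martingale with mean $Pf$. For $j>k$, the function $P_jf$ vanishes unless $R_j\le a_j$. So (3.4) gives
$$\operatorname{Var}(M_j\mid\mathcal F_{j-1})\le\hat Z_{j-1}a_j\|P_jf\|_\infty M_{j-1}/N .$$
Take the second moment of the martingale sum $\sum_j1_{\{\hat Z_{j-1}\le z_{j-1}\}}(M_j-M_{j-1})$. ∎

## C Supplementary Proofs for Section 4

### C.1 Proof of Theorem 4.1

Fix $\gamma\in(0,\frac14)$ and note that $K=N^{o(1)}$. By (3.3), $\kappa^2\max_k\log R_k\to\Phi$ uniformly on compact sets of paths.

Since $U_t\ge0$ vanishes at $x_t$, so does $\Psi_t$. The law $P$ charges every uniform neighborhood of this curve. Hence some compact set of positive probability satisfies $\Phi\le\gamma\theta/8$. For small $\kappa$, the functions $f_l=e^{-\mu_l}1_{V_{-\gamma}(0,l)}$ therefore satisfy $Pf_l\ge2N^{-\gamma/4}$ for all $l$.

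The following hold w.h.p.

1. $\hat Z_k\le N^{\gamma/4}$ for all $k$. This is Markov's inequality, since $\mathbb E\hat Z_k\le1$.
2. $\hat Z_l\ge\Pi_lf_l\ge N^{-\gamma/4}$ for all $l$. On the first event, Lemma 3.2(b) bounds the failure probability by $2K^2N^{-\gamma/2}$.
3. All final particles lie in $O=V_\gamma(0,K)$. On the second event, Lemma 3.2(a) bounds the failure probability by $KN^{-3\gamma/4}$.

Let $A=V_{-\gamma}(0,K)$ and $Z=Pe^{-\mu_K}\ge N^{-\gamma/4}$. On these events, for $0\le f\le1$,
$$\frac{\Pi_K(fe^{-\mu_K})}Z=\frac{\Pi_K(fe^{-\mu_K}1_A)}Z+\frac{\Pi_K(fe^{-\mu_K}1_{O\setminus A})}Z .$$
By Lemma 3.2(b), the first term differs from $\nu^\kappa(f1_A)$ by at most $KN^{-\gamma/2}$ in mean square. The second term has mean at most $\nu^\kappa(O\setminus A)$.

Tightness and weak convergence give
$$\limsup\big[\nu^\kappa(O\setminus A)+\nu^\kappa(A\triangle\{\Phi<\theta\})\big]\le2\nu(|\Phi-\theta|\le2\gamma\theta),$$
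which vanishes as $\gamma\to0$. Thus $\Pi_K(fe^{-\mu_K})/Z-\nu^\kappa(f1_{\Phi<\theta})\to0$ in probability, uniformly in $f$. The theorem follows because $\hat q_K(f)=\Pi_K(fe^{-\mu_K})/\Pi_Ke^{-\mu_K}$ and $\nu(\Phi<\theta)>0$. ∎

### C.2 Estimates near the Solution Set

Until Section C.5, we assume $U_t\equiv U$ and $\zeta>0$. We write $\ell=\log N$ and $\theta=\kappa^2\ell\to0$.

**Lemma C.1 (Confinement).** *For each $\rho>0$, w.h.p. no particle ever leaves $\{d\le\rho\}$. This also holds without resampling and for bounded $N$.*

*Proof.* Choose $\eta>0$ so that $\{U\le2\eta\}\subset\{d\le\rho\}$ and $|\nabla U|^2\ge cU$ on this set. Since $\hat q_0(U>\eta)\le e^{-c/\kappa^2}$, w.h.p. all particles start in $\{U\le\eta\}$.

The run uses $O(N\kappa^{-2})$ Brownian pieces of duration comparable to $\kappa^2$. Since $\kappa^2\log(N\kappa^{-2})\to0$, their largest oscillation tends to zero in probability.

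Now follow any ancestral line for time $\kappa^2$ from a point of $\{U\le\eta\}$. By Grönwall's inequality, it stays within $o(1)$ of the flow $\dot x=-\zeta\nabla U(x)$ run for unit time. The error is uniform over all lines and starting times. This flow stays in $\{U\le\eta\}$ and ends in $\{U\le e^{-c\zeta}\eta\}$. So the line stays in $\{U\le2\eta\}$ and ends in $\{U\le\eta\}$. Induction finishes the proof. ∎

Changing $\phi$ and $U$ outside a large ball, with $U$ kept bounded away from zero there, therefore changes the law of the particles by $o(1)$ in total variation. We may thus assume that $\phi$ and $\nabla^2U$ are bounded and that $U\ge cd^2$.

Now let $N\to\infty$, so that the grid spacing is $O(\theta/\ell)=o(\theta)$. By (3.3), we can fix $r_0>0$ so small that every step staying within $2r_0\sqrt\theta$ of a point of $\mathcal M$ eventually has $R_j\le N^{1/2}$. We also require $\psi_x(v)\le\frac14$ for $|v|\le2r_0$.

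Let $\mathcal D(x_0)$ be the ball of radius $r_0\sqrt\theta$ around $x_0$, and let $\bar x$ be a point of $\mathcal M$ nearest to $x$. A *block* is a grid interval of length $S\theta$ with $L\le S\le3L$. On a block, $P_x$ is the law of (2.1) started at $x$, $X'$ is the endpoint, and $V_g$ constrains the steps in the block.

**Lemma C.2 (One block).** *Fix $\varepsilon\in(0,1)$ and then $L$ sufficiently large. The following hold eventually, uniformly over blocks, $g\in[-\frac12,\frac12]$, $b\in[0,1]$ and $x_0,x_1\in\mathcal M$.*

*(a) If $U(x)>3\theta$, then $P_x(V_g)\le1/N$. Otherwise,*
$$P_x\big[e^{b|X'-x|/\sqrt\theta};V_g\big]\le\exp\Big(-\frac{\lambda(\bar x)-\varepsilon}{1+g}S+b^2S\Big).$$

*(b) If $x\in\mathcal D(x_0)$ and $|x_1-x_0|\le bS\sqrt\theta$, then*
$$P_x\big(V_g,\ X'\in\mathcal D(x_1)\big)\ge\exp\Big(-\frac{\lambda(x_0)+\varepsilon}{1+g}S-b^2S\Big).$$

*(c) For all $x$, $P_x\big[e^{|X'-x|/\sqrt\theta-\mu(X')}\big]\le C\ell^{-m/2}$. For $x\in\mathcal D(x_0)$, $P_x\big[e^{-\mu(X')};V_{-1/2}\big]\ge c\,\ell^{-m/2}$.*

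*(d) Fix $\gamma\in(0,\frac1{20})$. If $\Psi(x)\le(1-9\gamma)\theta$, then $P_x(V_{-8\gamma},\,X'\in\mathcal D(\bar x))\ge c_\gamma>0$. Otherwise $P_x(V_{2\gamma})\le\omega(\gamma)+o(1)$, where $\omega(\gamma)\to0$ as $\gamma\to0$.*

*Proof.* For the first step $j$ of the block, $P_x[1/R_j]=e^{-\mu(x)}$. Hence $P_x(V_g)\le N^{3/2}e^{-\mu(x)}$, which settles the starting points with $U(x)>3\theta$.

For the other starting points, we argue along subsequences on which all rescaled parameters converge. Center at $x_0$, taking $x_0=\bar x$ in (a) and (d). Rescale space by $\sqrt\theta$ and time by $\theta$. The path becomes $v+B_u+O(\sqrt\theta)$, with $v$ bounded. By (3.3) and Taylor expansion,
$$\max_j\frac{\log R_j}\ell-\max_{u\le S}\psi_{x_0}(v+B_u)\to0\quad\text{in probability}.$$
The exponential factor in (a) is uniformly integrable. It thus suffices to prove the bounds, with strict slack, for the limiting Brownian motion.

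Its components normal and tangent to $\mathcal M$ are independent. The normal component is confined to the ellipsoid $\{\psi_{x_0}<1+g\}$, whose principal eigenvalue is $\lambda'=\lambda(x_0)/(1+g)$. By the eigenfunction expansion, it survives for time $S\ge1$ with probability at most $Ce^{-\lambda'S}$. From $|v|\le r_0$, it survives and ends within $r_0/2$ of zero with probability at least $ce^{-\lambda'S}$. These constants are uniform because the ellipsoids form a compact family.

The tangential component satisfies $\mathbb Ee^{b|B_S|}\le Ce^{b^2S}$. The limit of $(x_1-x_0)/\sqrt\theta$ is a tangent vector of length at most $bS$. The tangential component ends within $r_0/2$ of it with probability at least $cS^{-n/2}e^{-b^2S}$. For large $L$, all prefactors are absorbed in $e^{\varepsilon S/2}$. This proves (a) and (b).

In the first case of (d), the limiting start lies in a compact subset of the ellipsoid, so the probability is bounded below. In the second case it lies outside the ellipsoid or within $O(\gamma)$ of its boundary. Its probability of surviving for unit time then tends to zero with $\gamma$.

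The upper bound in (c) follows from (H1) and (A.1). For the lower bound, kill the path at distance $2r_0\sqrt\theta$ from $x_0$. Survival implies $V_{-1/2}$. By (H2) after rescaling, the killed density is at least $c\theta^{-n/2}$ on $\mathcal D(x_0)$. The part of this ball where $d\le\kappa$ has volume at least $c\kappa^m\theta^{(n-m)/2}$, and $\mu\le C$ there. ∎

**Lemma C.3 (Many blocks).** *Let $g$ take values in $[-\frac12,\frac12]$, with oscillation $o(1)$ on intervals of length $O(\theta)$. Put $I_g(s,t)=\int_s^t\frac{du}{\theta(1+g(u))}$. For each small $\varepsilon>0$, eventually,*
$$\sup_xP\big(V_g(k,l)\mid X_{t_k}=x\big)\le Ce^{-(\lambda_*-\varepsilon)I_g(t_k,t_l)},$$
$$P\big[e^{-\mu_l};V_g(0,l)\big]\ge c\,\ell^{-n/2}\kappa^me^{-(\lambda_*+\varepsilon)I_g(0,t_l)} .$$
*The factor $\ell^{-n/2}$ can be omitted when $t_l/\theta\to\infty$.*

*Proof.* Use Lemma C.2 with $\varepsilon/3$. A grid interval of length at least $L\theta$ can be cut into blocks. On each block, replace $g$ by its maximum or minimum. The first bound follows from (a) with $b=0$ and the Markov property, and it is trivial on shorter intervals.

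For the second bound, first let $t_l\ge L\theta$. With probability at least $c\theta^{m/2}$, the start lies in $\mathcal D(x_0)$ for some $x_0\in\mathcal M$ with $\lambda(x_0)\le\lambda_*+\varepsilon/3$. Apply (b) with $x_1=x_0$ and $b=0$ on all blocks but the last, and apply (c) on the last. The prefactor is $c\theta^{m/2}\ell^{-m/2}=c\kappa^m$.

If $0<t_l<L\theta$, require instead that $d(X_0)\le\kappa$, that $|X_{t_l}-X_0|\le\kappa$, and that the path stays within $2r_0\sqrt\theta$ of $\bar X_0$. Since $t_l\ge c\kappa^2$, (H2) gives this event probability at least $c\kappa^m\ell^{-n/2}$. The case $l=0$ is $\hat Z_0\asymp\kappa^m$. ∎

The cutoff level depends on $\hat Z_k$, whose decay in turn depends on the cutoff level. The next proposition resolves this circularity with tolerances that grow over time.

**Proposition C.4 (Location of the cutoff).** *Fix $C_*>0$ and $\gamma\in(0,\frac14]$. Let $T_1=t_{K_1}$ be the last grid time not exceeding $\min(T,C_*\theta\ell)$, and let $z_k=\kappa^me^{-\lambda_*t_k/\theta}$. Then w.h.p., for all $k\le K_1$:*

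1. *every particle of step $k$ lies in $\{U(X_0)\le3\theta\}\cap V_{2\gamma}(0,k)$;*
2. *$N^{-\gamma}\le\hat Z_k/z_k\le N^\gamma$;*
3. *$\hat Z_k\ge\frac12P[e^{-\mu_k};V_{-2\gamma}(0,k)]$.*

*Proof.* Let
$$g(t)=\gamma\exp\big(16\lambda_*(t-T_1)/(\theta\ell)\big),\qquad g_k=g(t_k).$$
On $[0,T_1]$ we have $\gamma'\le g\le\gamma$, where $\gamma'=\gamma e^{-16\lambda_*C_*}$. Moreover,
$$\lambda_*\big|I_{\pm2g}(0,t)-t/\theta\big|\le\frac{4\lambda_*}\theta\int_0^tg(u)\,du\le\frac{g(t)\,\ell}4 .$$

Define
$$O_k=\{U(X_0)\le3\theta\}\cap V_{2g}(0,k),\qquad f_l=e^{-\mu_l}1_{V_{-2g}(0,l)} .$$
Apply Lemma C.3 with $\varepsilon\le\gamma'/(20C_*)$, so that $\varepsilon I_{\pm2g}(0,T_1)\le\gamma'\ell/10$. Since $P(O_0)\le C\kappa^m\ell^{m/2}$, we obtain eventually, for $j\le l\le K_1$,
$$P(O_l)\le z_lN^{g_l/2},\qquad Pf_l\ge2z_lN^{-g_l/2},\qquad \frac{\|P_jf_l\|_\infty}{Pf_l}\le\frac{N^{g_j/2}}{z_j}. \tag{C.1}$$
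For the last bound, Lemma C.3 shows that the ratio is at most
$$C\ell^{n/2}\kappa^{-m}\exp\big(\lambda_*I_{-2g}(0,t_j)+2\varepsilon I_{-2g}(0,t_l)\big).$$

Call step $l$ *good* if all its particles lie in $O_l$ and $\frac12Pf_l\le\hat Z_l\le z_lN^{g_l}$. The bounds on $\hat Z_0$ hold deterministically. All initial particles lie in $O_0$ w.h.p., because
$$\hat q_0(U>3\theta)\le N^{-3/2}\hat Z_0^{-1}\int p_{\rm init}\,e^{-\mu/2}\le CN^{-3/2}.$$

Suppose the initial particles lie in $O_0$ and $l$ is the first step that is not good. Then one of three things happens.

- Some particle lies in $O_{l-1}\setminus O_l$. By Lemma 3.2(a) and (C.1), this has probability at most $N^{-\gamma'}$.
- All particles lie in $O_l$, but $\hat Z_l>z_lN^{g_l}$. Then $\Pi_l1_{O_l}\ge\hat Z_l$, so Markov's inequality gives probability at most $N^{-\gamma'/2}$.
- $\Pi_lf_l<\frac12Pf_l$. By Lemma 3.2(b) and (C.1), this has probability at most
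$$4\sum_{j\le l}z_{j-1}N^{g_{j-1}}\cdot N^{-2g_j}\cdot\frac{N^{g_j/2}}{z_j}\le8K_1N^{-\gamma'/2}.$$

Since $K_1=O(\ell^2)$, the sum of these probabilities over $l$ tends to zero. All steps are therefore good w.h.p., which implies the three claims. ∎

### C.3 Proof of Theorem 4.2

**Step 1: Choice of constants.** Fix $\rho>0$. For $r>0$, let
$$\beta(r)=\min\Big(1,\ \inf\{\lambda(x)-\lambda_*:\ x\in\mathcal M,\ d_*(x)\ge r/2\}\Big)>0 .$$
Set $b^2=\beta(\rho/2)/2$ and $C_1=2\max\lambda+3$. Choose $r\le\rho/2$ with $6C_1r\le b\rho$. Take it small enough that any point of $\mathcal M$ with $d_*\le2r$ is joined to a flattest solution by a curve in $\mathcal M$ of length at most $3r$. Write
$$\beta=\beta(r),\qquad \Lambda=\lambda_*+\beta/6,\qquad \Lambda'=\lambda_*+\beta/3,\qquad C_*=36/\beta .$$
Then choose $\varepsilon$ small, $L$ large and $\gamma$ small, in that order. In particular, require $(\lambda_*+\varepsilon)/(1-8\gamma)\le\Lambda$. Define the *core* and a weight function by
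$$\mathcal C=\{d_*\le r,\ \Psi\le(1-9\gamma)\theta\},\qquad \chi(x)=\exp\big(b\,(d_*(x)-\rho)_+/\sqrt\theta\big).$$

We claim that on any block, for every $x\notin\mathcal C$,
$$P_x(V_{2\gamma})\le e^{-\Lambda'S},\qquad P_x[\chi(X');V_{2\gamma}]\le e^{-\Lambda'S}\chi(x). \tag{C.2}$$
Note that $\chi(X')\le\chi(x)e^{b|X'-x|/\sqrt\theta}$. There are three cases.

- If $\Psi(x)>(1-9\gamma)\theta$, use Lemma C.2(d) and the Cauchy–Schwarz inequality, with $\gamma$ small given $L$.
- Otherwise, if $d_*(x)\ge\rho/2$, use Lemma C.2(a). Here $\lambda(\bar x)-b^2\ge\lambda_*+\beta/2>\Lambda'$.
- In the remaining case $r<d_*(x)<\rho/2$, so $\lambda(\bar x)\ge\lambda_*+\beta$. Use Lemma C.2(a) without the exponential factor. This suffices because $\chi(X')=1$ unless $|X'-x|>\rho/2$, so $P_x[\chi(X')-1]=o(1)$.

**Step 2: Trajectories that miss the core die out.** Work on the event of Proposition C.4. Cut $[0,T_1]$ into blocks with endpoints $s_j=t_{k_j}$, $0\le j\le J$. Let $F$ be the set of trajectories with $X_{s_j}\notin\mathcal C$ for all $j\le J-2$.

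By (C.2), and Lemma C.2(c) on the last block,
$$P\big[e^{-\mu_{K_1}};\ F,\ U(X_0)\le3\theta,\ V_{2\gamma}(0,K_1)\big]\le C\kappa^me^{-\Lambda'T_1/\theta}.$$
Proposition C.4 and Lemma C.3 give $\hat Z_{K_1}\ge c\kappa^me^{-\Lambda T_1/\theta}$. Since $T_1/\theta\to\infty$, Markov's inequality shows that w.h.p.
$$\hat q_{K_1}(F)\le e^{-\beta T_1/(12\theta)}\to0. \tag{C.3}$$

If $T_1=T$, the output lies outside $F$ w.h.p. If $T_1<T$, the right side of (C.3) is at most $N^{-2}$. Then w.h.p. the next resampling selects no trajectory of $F$, and all later particles descend from those selected. In both cases the output visits $\mathcal C\subset\{d_*\le\rho\}$. Together with Lemma C.1, this proves (i).

**Step 3: The endpoint.** Suppose that $\kappa\ell\to\infty$. Then $T_1=T$ eventually, and $K$ and all the $z_k$ are $N^{o(1)}$. So w.h.p. $N^{-2\gamma}\le\hat Z_k\le N^{2\gamma}$ for all $k$.

Fix $j\le J-2$ and start at $x\in\mathcal C$ at time $s_j$. We first bound from below the value of returning to a flattest solution. Use one block to enter $\mathcal D(\bar x)$, by Lemma C.2(d). Next, move the center along $\mathcal M$ toward a flattest solution by $S\sqrt\theta$ per block, using Lemma C.2(b). Each such block costs at most $e^{-C_1S}$, and their values of $S$ sum to at most $3r/\sqrt\theta+3L$. On arrival, keep the center fixed. Use Lemma C.2(c) on the last block, whether or not the center has arrived. This gives
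$$P\big[e^{-\mu_K};V_{-8\gamma}(k_j,K)\mid X_{s_j}=x\big]\ge\underline u_j:=c\,\ell^{-m/2}\exp\Big(-\Lambda\frac{T-s_j}\theta-\frac{3C_1r}{\sqrt\theta}\Big).$$

Let $F_j$ be the event that $j$ is the last index $i\le J-2$ with $X_{s_i}\in\mathcal C$, that $V_{2\gamma}(k_j,K)$ holds, and that $d_*(X_T)\ge2\rho$. We have $\chi=1$ on $\mathcal C$, and $\chi(X_T)\ge e^{b\rho/\sqrt\theta}$ on $F_j$. The first block multiplies the mean of $\chi$ by at most $C$. Applying (C.2) on the middle blocks and Lemma C.2(c) on the last gives
$$P\big[e^{-\mu_K};F_j\mid X_{s_j}=x\big]\le\overline u_j:=C\ell^{-m/2}\exp\Big(-\Lambda'\frac{T-s_j}\theta-\frac{b\rho}{\sqrt\theta}\Big).$$

We now transfer both bounds to the particles. Let $Y_j=\Pi_{k_j}1_{\{X_{s_j}\in\mathcal C\}}$. Apply Lemma 3.2(b) from step $k_j$ to the function
$$f=e^{-\mu_K}1_{\{X_{s_j}\in\mathcal C\}}1_{V_{-8\gamma}(k_j,K)} .$$
The second moment is at most $KN^{-6\gamma}$. Hence, w.h.p. and for all $j$,
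$$Y_j\underline u_j\le\Pi_Kf+N^{-2\gamma}\le2\hat Z_K .$$
The conditional Markov inequality gives $\Pi_K(e^{-\mu_K}1_{F_j})\le\theta^{-2}Y_j\overline u_j$ for all $j$, except with probability $J\theta^2=O(\theta)$. Therefore, w.h.p.,
$$\hat q_K\big(d_*(X_T)\ge2\rho\big)\le\hat q_K(F)+\frac2{\theta^2}\sum_j\frac{\overline u_j}{\underline u_j}\le\hat q_K(F)+\frac C{\theta^3}\,e^{-b\rho/(2\sqrt\theta)} .$$
This tends to zero by (C.3), which proves (ii). ∎

**Remark C.5 (Other schedules).** Let $U_t=\alpha_tU$ with $\alpha>0$ fixed and smooth, and let $\kappa\ell\to0$. Lemma C.1 persists, since the gradient flow only changes speed. The rest of the proof of (i) uses only $[0,T_1]$, and $T_1\le C_*(\kappa\ell)^2\to0$. On this interval $U_t=(1+o(1))\alpha_0U$. The Brownian limits in Lemma C.2 are thus those of $\alpha_0U$, and the proof applies with $\alpha_0U$ in place of $U$.

### C.4 Proof of Proposition 4.3

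By Lemma C.1, $U$ and $\nabla U$ are $o(1)$ uniformly along all particles. For one particle, put $Y=\kappa^{-2}\int_0^T|\nabla U|^2dt$. Itô's formula under (3.1) gives
$$\zeta Y=\frac12\int_0^T\Delta U\,dt+M+o(1),\qquad M=\int_0^T\nabla U\cdot dB .$$
The quadratic variation of $M$ is $\kappa^2Y$. The exponential martingale inequality therefore gives
$$\Pr(|M|>\varepsilon Y+\varepsilon)\le2e^{-2\varepsilon^2/\kappa^2}.$$
By a union bound, $\zeta Y=\frac12\int\Delta U\,dt+o(1)$ for all particles simultaneously. Substituting into (3.3) yields
$$\kappa^2\log G_1=-\frac\zeta4\int_0^T\Delta U\,dt+o(1).$$
The first claim follows because $\Delta U=\|\nabla\mathcal A\|_F^2$ on $\mathcal M$.

If $\mathcal M$ is finite, a neighborhood of each solution has $\hat q_0$-mass bounded below. So w.h.p. some particle starts near each solution, and Lemma C.1 keeps it there. The second claim follows. ∎

### C.5 Proof of Theorem 4.4

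Let $Z_k=Pe^{-\mu_k}=\mathbb E\hat Z_k$ and $u_k=P_ke^{-\mu_K}$. By (H1), the densities of the $X_t$ are uniformly bounded and $Z_K\ge c\kappa^m$.

For $0\le f\le1$, consider the martingale $M_k=\Pi_kP_k(fe^{-\mu_K})$. By (3.4) and the Cauchy–Schwarz inequality,
$$\mathbb E|M_k-M_{k-1}|\le\big(Z_{k-1}P[R_ku_k^2]/N\big)^{1/2}.$$
We also have
$$|\hat q_K(f)-\nu^\kappa(f)|\le\frac{|M_K-M_0|+|\hat Z_K-Z_K|}{Z_K},$$
and the second term in the numerator is the case $f=1$ of the first. It thus suffices to prove
$$Z_{k-1}\,P[R_ku_k^2]\le C\kappa^{2m}. \tag{C.4}$$

Write $w=w_{t_k}$. Then $t_k-t_{k-1}\le w$ and $w_{t_{k-1}}\le2w$. By (A.1), $Z_{k-1}\le C_\Gamma w^{m/2}$. The constants in the next two paragraphs do not depend on $\Gamma$.

**The look-ahead function.** Apply (H1) over the duration $s=T-t_k$. Since $d(x')\le|z-x'|+d(z)$, half of the exponent $c|z-x'|^2/s+cd(z)^2/\kappa^2$ is at least $c'd(x')^2/w$. Integrate the other half using (A.1). Since $|\phi|\le C(1+d)$, Grönwall's inequality gives $d(x)\le C(d(x')+s)$. We obtain
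$$u_k\le C(\kappa^2/w)^{m/2}e^{-cd(X_{t_k})^2/w}.$$
This also holds trivially when $s=0$.

**One step.** Condition on $X_{t_{k-1}}=x$. Let $\xi\sqrt w$ be the largest Brownian displacement during the step, so that $\mathbb Ee^{c\xi^2}\le C$. Grönwall's inequality gives
$$\max_td(X_t)\le C\big(d(x)+\sqrt w(1+\xi)\big),\qquad d(x)\le C\big(d(X_{t_k})+\sqrt w(1+\xi)\big).$$
The second bound implies
$$P_{k-1}[u_k^4]\le C(\kappa^2/w)^{2m}e^{-cd(x)^2/w}.$$
Since $|\nabla U|\le Cd$, the first bound implies
$$A:=\int_{t_{k-1}}^{t_k}|\nabla\mu_t|^2dt\le C\Gamma^{-2}\big(d(x)^2/w+1+\xi^2\big).$$
Apply the Cauchy–Schwarz inequality against the supermartingale $\exp(4\zeta\int\nabla\mu\cdot dB-8\zeta^2A)$. For large $\Gamma$,
$$P_{k-1}[D_k^2]\le\big(P_{k-1}e^{10\zeta^2A}\big)^{1/2}\le Ce^{Cd(x)^2/(\Gamma^2w)}.$$

Finally, $\mu_{k-1}\le Cd(x)^2/(\Gamma w)$. For large $\Gamma$, these estimates combine to give
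$$P_{k-1}[R_ku_k^2]\le e^{\mu_{k-1}}\big(P_{k-1}[D_k^2]\,P_{k-1}[u_k^4]\big)^{1/2}\le C(\kappa^2/w)^me^{-cd(x)^2/(4w)}.$$
Integrating over $x$ with (A.1) yields $P[R_ku_k^2]\le C\kappa^{2m}w^{-m/2}$. This proves (C.4) and the theorem. ∎
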